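# The optimal sample complexity of realizable domain adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract** Suppose that one hypothesis from a class of VC dimension $d$ labels both a source and a target domain, and that the $\mathcal H\Delta\mathcal H$-divergence between the domains is at most $2\Delta$. By a bound of Ben-David et al. (2010), a hypothesis fitted to $m$ source examples has target error $\Delta+O((d/m)\log(m/d))$. Within a single domain, the logarithm can be removed by predicting from outside the class. We ask whether this remains possible across domains, and at what price in the divergence term.

We answer both questions for expected error, in the worst case over classes. For $\Delta\le1/4$ and large $m/d$, the minimax target error is $\min\{\frac32\Delta,\ \Delta+\frac dm\ln\frac md\}$, up to an additive $O(\frac dm\ln\ln\frac md)$. For $d\ge4$ and all small $\epsilon>\Delta$, we determine the sample size needed for error $\epsilon$ up to absolute constants. When $\epsilon$ is a fixed multiple of $\Delta$ below $3/2$, every learner needs order $(d/\epsilon)\log(1/\epsilon)$ examples. When the multiple is above $3/2$, a new randomized learner needs only order $d/\epsilon$.

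**Keywords** Domain adaptation · Sample complexity · Minimax lower bounds · Improper learning

## 1 Introduction

A classifier trained in one domain is often used in another. Ben-David et al. (2010) bound the cost of this move for every hypothesis $h$ in a class $\mathcal H$:

$$\epsilon_T(h)\le\epsilon_S(h)+\Delta+\lambda. \tag{1}$$

Here $\epsilon_S$ and $\epsilon_T$ are the source and target errors, $\Delta$ is half the $\mathcal H\Delta\mathcal H$-divergence, and $\lambda$ is the least combined error of a hypothesis on the two domains. After their main theorem they remark that the dependence on the sample size can be improved when $\lambda=0$. We determine how far.

The obstacle is that (1) applies only to members of $\mathcal H$. A *proper* learner, which outputs a member of $\mathcal H$, may need order $(d/\epsilon)\log(1/\epsilon)$ examples to reach source error $\epsilon$. The learners that achieve the optimal $d/\epsilon$ for all classes are improper, so (1) does not apply to them. This raises two questions. Can some learner combine the optimal rate with the divergence term of (1)? If not, how much larger must that term be?

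A small example suggests the answers. Take about $1/(2\Delta)$ points, and let each hypothesis label exactly one of them positive. The source gives mass $2\Delta$ to each negative point and none to the positive one. The target gives mass $\frac32\Delta$ to every point. Any remaining mass lies where all hypotheses agree. Two hypotheses then disagree with probability $2\Delta$ or $4\Delta$ in the source and $3\Delta$ in the target, so the divergence is as promised. Predicting negative everywhere is perfect in the source, but has target error $\frac32\Delta$. To do better the learner must locate the positive point, which requires seeing all the others. That takes order $(1/\Delta)\log(1/\Delta)$ examples.

We show that the constant $3/2$ in this example is exact. For $d\ge4$ and small $\epsilon>\Delta$, the number of source examples needed for expected target error $\epsilon$, in the worst case over classes of VC dimension $d$, is of order

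$$d\cdot\min\left\{\frac{1}{\epsilon-\Delta}\ln\frac1{\epsilon-\Delta},\quad \frac{1}{\epsilon-\frac32\Delta}\ln\frac{e\epsilon}{\epsilon-\frac32\Delta}\right\},$$

where the second entry counts only if $\epsilon>\frac32\Delta$. Below the threshold, empirical risk minimization is therefore optimal among all learners, logarithm included. Above it, the second entry is attained by a learner that predicts with pairs of hypotheses that seldom disagree. This learner uses no target data, and its guarantee extends to $\lambda>0$. It is not computationally efficient.

Section 2 reviews earlier work and Section 3 defines the model. Sections 4 and 5 prove the upper and lower bounds, which Section 6 combines. Section 7 examines what unlabeled data and target labels can add. We close with open problems in Section 8.

## 2 Related work

Mansour et al. (2009) extend the theory of Ben-David et al. (2010) to other losses and to Rademacher complexity. Ben-David, Lu, Luu and Pál (2010) show that neither small divergence nor small $\lambda$ suffices alone. Hanneke and Kpotufe (2019) give minimax rates, up to logarithmic factors, in terms of transfer exponents. Our question concerns the logarithmic factor and the coefficient of the divergence, which those results do not determine.

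In a single domain, the rate $d/m$ is due to Haussler et al. (1994) in expectation and to Hanneke (2016) with high probability. Simon (2015) introduced the analysis of votes through overlaps of error regions. Aden-Ali et al. (2024) showed that a majority of three consistent hypotheses is optimal in expectation, and Rawal and Zhivotovskiy (2026) proved this with high probability. Our Lemma 2 extends their overlap bound to noisy samples and follows their recursion. Summing over the three pairs and using our Lemma 1 gives the majority of three a target error of $\frac92\Delta+O(d/m)$. To reach $3/2$ we borrow the packing argument behind spanning trees of low crossing number (Chazelle and Welzl 1989).

Bousquet et al. (2020), adapting an argument of Daniely and Shalev-Shwartz (2014), show that proper learners sometimes need the logarithm. Our source distributions use the same device of hiding a point of mass zero. What we add is target distributions that make the bound hold for improper learners too, and that identify the threshold and the rate above it. Bousquet et al. also show that some classes, including linear classifiers, have optimal proper learners. By (1), such classes escape our lower bounds.

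Larsen et al. (2026) show that known optimal learners can become suboptimal when an adversary inspects the sample and adds correctly labeled points. In our setting the examples remain independent.

## 3 A model of realizable adaptation

We take the input space $\mathcal X$ to be countable, to avoid questions of measurability. A *domain* consists of a distribution $\mathcal D$ on $\mathcal X$ and a function $f:\mathcal X\to[0,1]$ giving the probability of label 1. Hypotheses take values in $\{0,1\}$. A learner may output any *predictor* $g:\mathcal X\to[0,1]$, whose target error is

$$\epsilon_T(g)=\mathbb E_{x\sim\mathcal D_T}\big[g(x)(1-f_T(x))+(1-g(x))f_T(x)\big].$$

The source error is defined in the same way. Thresholding $g$ at a uniformly random level gives a binary classifier with the same expected error.

The divergence is given by

$$\tfrac12d_{\mathcal H\Delta\mathcal H}(\mathcal D_S,\mathcal D_T)=\sup_{h,h'\in\mathcal H}\big|\mathcal D_T(h\ne h')-\mathcal D_S(h\ne h')\big|.$$

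**Definition 1** A *$\Delta$-problem* for $\mathcal H$ is a pair of domains with $f_S=f_T=h^*\in\mathcal H$ and $\frac12d_{\mathcal H\Delta\mathcal H}(\mathcal D_S,\mathcal D_T)\le\Delta$.

**Definition 2** The *minimax target error* is

$$R(d,m,\Delta)=\sup_{\mathcal H:\ \mathrm{VC}(\mathcal H)\le d}\ \inf_{\text{learners}}\ \sup_{\Delta\text{-problems}}\ \mathbb E\,\epsilon_T(g),$$

where the learner knows $\mathcal H$ and $\Delta$ and receives $m$ independent labeled source examples. The *sample complexity* $M(d,\epsilon,\Delta)$ is the least $m$ with $R(d,m,\Delta)\le\epsilon$.

Throughout, $d\ge1$ and $L=\ln(m/d)$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line, and $C_0$ is a sufficiently large absolute constant. Empirical risk minimizers break ties by a fixed rule.

## 4 Upper bounds on the target error

### 4.1 Consistent hypotheses

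The first bound combines (1) with the classical sharp form of the VC bound (Komlós et al. 1992; Shawe-Taylor et al. 1993).

**Theorem 1** *If $m\ge C_0d$, then outputting a consistent hypothesis achieves*

$$R(d,m,\Delta)\le\Delta+\frac dm(L+C\ln L).$$

*Proof* See Appendix. □

### 4.2 Errors shared by two hypotheses

Fix $h^*\in\mathcal H$ and write $E_h=\{x:h(x)\ne h^*(x)\}$. The overlap of two such regions need not be a disagreement region of $\mathcal H$, but the divergence still controls it.

**Lemma 1** *If $\frac12d_{\mathcal H\Delta\mathcal H}(\mathcal D_S,\mathcal D_T)\le\Delta$, then for all $h,h'\in\mathcal H$,*

$$\mathcal D_T(E_h\cap E_{h'})\le\mathcal D_S(E_h\cap E_{h'})+\tfrac32\Delta.$$

*Proof* Under any distribution,

$$2\mathcal D(E_h\cap E_{h'})=\mathcal D(h\ne h^*)+\mathcal D(h'\ne h^*)-\mathcal D(h\ne h').$$

Each of the three terms changes by at most $\Delta$ between the domains. □

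In the source, independently trained hypotheses have a small overlap. The case $k=0$ of the next lemma follows from Proposition 2.2 of Rawal and Zhivotovskiy (2026).

**Lemma 2** *Let $\mathcal E$ be a family of sets of VC dimension at most $d$. Take two independent samples of $n$ i.i.d. labeled examples with marginal $\mathcal D$. Let $E\in\mathcal E$ be a function of the first sample and $E'\in\mathcal E$ a function of the second, each always containing at most $k$ points of its own sample, counted with multiplicity. Then for every integer $r\ge1$,*

$$\Pr\left[\mathcal D(E\cap E')>C\,\frac{d+k+r}{n}\right]\le e^{-r}.$$

*Proof* See Appendix. □

Where two hypotheses agree, their common label is wrong only on the overlap. It remains to handle the points where they disagree, without knowing where the target puts its mass. The next lemma makes disagreement unlikely at every point at once.

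**Lemma 3** *Let $\mathcal H$ have VC dimension at most $d$, let $0<\eta\le1/2$, and put $N=\lfloor e(d+1)(2e/\eta)^d\rfloor+1$. For any $h_1,\dots,h_N\in\mathcal H$ there is a distribution $Q$ on pairs of distinct indices such that*

$$\Pr_{(a,b)\sim Q}[h_a(x)\ne h_b(x)]\le\eta\qquad\text{for every }x\in\mathcal X.$$

*Proof* Haussler (1995) proved that, under any distribution, a subset of $\mathcal H$ whose members pairwise disagree with probability more than $\eta$ has size at most $e(d+1)(2e/\eta)^d$. So for every distribution on $\mathcal X$, some pair $a\ne b$ disagrees with probability at most $\eta$.

Consider the game in which one player picks a pair, the other picks $x$, and the payoff is the indicator of disagreement. It is a finite game, since $x$ matters only through $(h_1(x),\dots,h_N(x))$. The minimax theorem gives $Q$. □

### 4.3 A bound without the logarithm

Given $\eta$, take $N$ from Lemma 3. The learner has three steps.

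1. Fix index sets $I_1,\dots,I_N\subseteq\{1,\dots,m\}$ with $|I_a\setminus I_b|\ge m/8$ for all $a\ne b$.
2. Let $h_a$ minimize the empirical error on the examples indexed by $I_a$.
3. Take $Q$ from Lemma 3 and output
$$g(x)=\Pr_{(a,b)\sim Q}\big[h_a(x)=1\ \big|\ h_a(x)=h_b(x)\big].$$

In other words, the learner draws pairs until one agrees at $x$, and predicts that label. If the sets in step 1 do not exist, it outputs anything.

**Theorem 2** *Let $\mathcal H$ have VC dimension at most $d$. Fix any source domain, any $h^*\in\mathcal H$, $\eta\in(0,1/2]$ and $\delta\in(0,1)$. With probability at least $1-\delta$, the following holds for every target domain, with $\Delta=\frac12d_{\mathcal H\Delta\mathcal H}(\mathcal D_S,\mathcal D_T)$:*

$$\epsilon_T(g)\le\frac{3\Delta}{2(1-\eta)}+\epsilon_T(h^*)+C\left(\epsilon_S(h^*)+\frac{d\ln(1/\eta)+\ln(1/\delta)}{m}\right).$$

*Proof* Note that $\ln N\le Cd\ln(1/\eta)$. For uniformly random index sets, Hoeffding's inequality gives $\Pr[|I_a\setminus I_b|<m/8]\le e^{-m/32}$. So the sets in step 1 exist unless $m\le64\ln N$, in which case the bound is trivial.

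Let $Y$ be the number of examples that $h^*$ misclassifies, and put $k=4m\epsilon_S(h^*)+2\ln(2/\delta)$. Since $\mathbb Ee^Y\le e^{2m\epsilon_S(h^*)}$, we have $2Y\le k$ with probability at least $1-\delta/2$.

Let $F_a=E_{h_a}$ if this set contains at most $k$ of the points indexed by $I_a$, and let $F_a=\emptyset$ otherwise. On its own examples $h_a$ makes at most $Y$ mistakes, so it differs from $h^*$ on at most $2Y$ of them. Hence $2Y\le k$ implies $F_a=E_{h_a}$ for all $a$.

Fix $a\ne b$. Choose $n=\lceil m/8\rceil$ indices from $I_a\setminus I_b$ and $n$ from $I_b\setminus I_a$, and condition on all other examples. Then $F_a$ depends only on the first group and $F_b$ only on the second. Both lie in $\{E_h:h\in\mathcal H\}\cup\{\emptyset\}$, which has VC dimension at most $d+1$. Apply Lemma 2 with $r=\lceil\ln(2N^2/\delta)\rceil$ and take a union bound over the pairs. With probability at least $1-\delta$,

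$$\max_{a\ne b}\mathcal D_S(E_{h_a}\cap E_{h_b})\le\xi:=C\left(\epsilon_S(h^*)+\frac{d\ln(1/\eta)+\ln(1/\delta)}m\right).$$

At every $x$, a pair drawn from $Q$ agrees with probability at least $1-\eta$. Therefore

$$|g(x)-h^*(x)|\le\frac{\Pr_{(a,b)\sim Q}[x\in E_{h_a}\cap E_{h_b}]}{1-\eta}.$$

Integrating under $\mathcal D_T$ and using Lemma 1 gives $\epsilon_T(g)-\epsilon_T(h^*)\le(\xi+\frac32\Delta)/(1-\eta)$. □

If $h^*$ minimizes the combined error, its two error terms total $O(\lambda)$. In a $\Delta$-problem they vanish, and integrating over $\delta$ gives

$$R(d,m,\Delta)\le\tfrac32\Delta+3\eta\Delta+C\frac dm\ln\frac1\eta. \tag{2}$$

Theorem 3 of Ben-David et al. (2010), applied to source data alone, has divergence term $2\Delta$. Taking $\eta=1/6$ shows that this term is compatible with the rate $d/m$. Taking $\eta=1/(e+\Delta m/d)$ gives

$$R(d,m,\Delta)\le\tfrac32\Delta+C\frac dm\ln\left(e+\frac{\Delta m}d\right). \tag{3}$$

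## 5 Lower bounds for all learners

In each construction $\mathcal H$ is finite and $h^*$ is drawn uniformly from it. All unassigned mass goes to one extra point, which every hypothesis labels 0. Given the sample, each point carries some expected target mass with label 1 and some with label 0. Every predictor loses at least the smaller of the two at that point.

**Lemma 4** *If $d\ge2$ and $\Delta\le1/4$, then*

$$R(d,m,\Delta)\ge\Delta+\frac{d}{16\max\{m,d\}}.$$

*This holds even if the learner knows $\mathcal D_S$.*

*Proof* A hypothesis labels $d-1$ points arbitrarily, and labels exactly one of $J\ge2$ further points positive. The VC dimension is $d$.

Each of the first $d-1$ points has mass $1/(2\max\{m,d\})$ in both domains. Each is unseen with probability at least $1/2$, so together they contribute error at least $(d-1)/(8\max\{m,d\})$.

The other $J$ points have no source mass. The target gives $\Delta(1-1/J)$ to the positive one and $\Delta/J$ to each of the rest. Any two have total mass at most $\Delta$, so this is a $\Delta$-problem. Each of these points carries expected mass $\Delta(1-1/J)/J$ with either label, so they contribute $\Delta(1-1/J)$. Let $J\to\infty$. □

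The remaining classes are products of disjoint copies of a *block*, in each of which a hypothesis makes a separate choice. VC dimensions add over blocks, and so do the contributions to $\mathcal D_T(h\ne h')-\mathcal D_S(h\ne h')$.

Every point of a block has a fixed weight. The source gives it this weight if $h^*$ labels it 0, and no mass otherwise. By symmetry, the unassigned mass does not depend on $h^*$. Consequently, *the posterior of $h^*$ is uniform on the consistent hypotheses.*

We also use a standard occupancy fact. Among $K$ points of mass $s\le1/2$ each, the number unseen in $m$ draws has

$$\text{mean }\ \mu=K(1-s)^m\ge Ke^{-ms(1+s)}\qquad\text{and variance at most }\mu. \tag{4}$$

The variance bound holds because the indicators are pairwise negatively correlated.

### 5.1 Below the threshold

**Theorem 3** *If $m\ge C_0d$ and $\Delta\le1/4$, then*

$$R(d,m,\Delta)\ge\Delta+\left(1-\frac2L\right)\min\left\{\frac\Delta2,\ \frac dm(L-3\ln L)\right\}.$$

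*Proof* Assume $\Delta>0$, fix $J\ge2$, and put

$$\tau=\frac\Delta d,\qquad s=\min\left\{\frac\tau2,\frac{L-3\ln L}m\right\},\qquad q=\frac sL,\qquad b=\tau-2s,\qquad K=\left\lfloor\frac1{2ds}\right\rfloor+1.$$

There are $d$ blocks. A block has points $x_i$ and $z_{ij}$ for $i\le K$ and $j\le J$. Its hypothesis $(i,j)$ labels just $x_i$ and $z_{ij}$ positive, so a block has VC dimension 1. For $h^*=(i^*,j^*)$, the points with nonzero mass are as follows.

| Point | Source | Target |
|---|---|---|
| $x_{i^*}$ | $0$ | $3s-q$ |
| $x_i$, $i\ne i^*$ | $s$ | $q$ |
| $z_{i^*j^*}$ | $0$ | $b(1-1/J)$ |
| $z_{i^*j}$, $j\ne j^*$ | $0$ | $b/J$ |

Over all blocks, this assigns mass at most $1/2$ in the source and at most $2\Delta+1/(2L)\le1$ in the target.

Consider the contribution of a block to $\mathcal D_T(h\ne h')-\mathcal D_S(h\ne h')$. If the two hypotheses have the same index $i$, the $x$-points contribute 0. Otherwise they contribute $2s$ when one index is $i^*$, and $2q-2s$ when neither is. The $z$-points contribute between 0 and $b$. The sum lies in $[-\tau,\tau]$, so we have a $\Delta$-problem.

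Given the sample and $i^*$, the index $j^*$ is uniform. As in Lemma 4, every predictor loses $b(1-1/J)$ on the $z$-points.

Let $V$ be the number of unseen points $x_i$ with $i\ne i^*$. Each of the $V+1$ unseen $x$-points carries expected mass $(3s-q)/(V+1)$ with label 1 and $qV/(V+1)$ with label 0. The loss on these points is at least $\min\{3s-q,\,qV\}$, which equals $3s-q$ when $V\ge3L$.

Since $ms^2\le L^2/m\le1$, (4) gives

$$\mathbb EV\ge\frac{e^{-ms-1}}{4ds}\ge\frac{e^L}{4L}\cdot\frac{L^3e^{-L}}e=\frac{L^2}{4e}.$$

For large $L$, Chebyshev's inequality yields $\Pr[V<3L]\le4/\mathbb EV\le1/(3L)$. The expected loss in a block is thus at least $b(1-1/J)+3s-2s/L$. As $J\to\infty$ this tends to $\tau+(1-2/L)s$. Summing over the blocks proves the theorem. □

### 5.2 Above the threshold

The logarithm in (3) came from a union bound over exponentially many pairs. It too is necessary, until $\Delta$ is large enough for Theorem 1 to take over.

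**Theorem 4** *If $d\ge4$, $m\ge C_0d$ and $\Delta\le dL/(14m)$, then*

$$R(d,m,\Delta)\ge\tfrac32\Delta+c\,\frac dm\ln\left(e+\frac{\Delta m}d\right).$$

*Proof* See Appendix. □

The construction hides two points in each block. The first lets the target place all other hypotheses about $\frac32\Delta$ away from $h^*$, summed over blocks. The second hides the group to which $h^*$ belongs, and causes the additional error. Hiding the group would ordinarily increase the divergence. We offset the increase by labeling the target points so that different groups move away from each other without moving away from $h^*$.

## 6 Optimal sample size

We first combine the bounds to obtain the minimax error with its leading constants.

**Theorem 5** *If $m\ge C_0d$ and $0\le\Delta\le1/4$, then*

$$\left|R(d,m,\Delta)-\min\left\{\tfrac32\Delta,\ \Delta+\frac dm\ln\frac md\right\}\right|\le C\,\frac dm\ln\ln\frac md.$$

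*Proof* The bound of Theorem 3 falls short of the minimum by at most $(d/m)(3\ln L+2)$. For the upper bound, use Theorem 1 if $\Delta\ge2dL/m$. Otherwise use (3), where now $\Delta m/d\le2L$. □

In particular, for every fixed $\Delta\in(0,1/4]$,

$$R(d,m,\Delta)-\Delta=(1+o(1))\frac dm\ln\frac md\qquad\text{as }m/d\to\infty.$$

Under any fixed positive divergence in this range, choosing an arbitrary consistent hypothesis is thus asymptotically minimax, including the constant. Our main result gives the sample complexity uniformly across the threshold.

**Theorem 6** *There is an absolute constant $\epsilon_0>0$ with the following property. Let $d\ge4$ and $0\le\Delta<\epsilon\le\epsilon_0$, and put $\gamma_1=\epsilon-\Delta$ and $\gamma_2=\epsilon-\frac32\Delta$. Then*

$$M(d,\epsilon,\Delta)=\Theta\left(\min\left\{\frac d{\gamma_1}\ln\frac1{\gamma_1},\ \ \frac d{\gamma_2}\ln\frac{e\epsilon}{\gamma_2}\right\}\right),$$

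*where the implied constants are absolute and the second entry is infinite if $\gamma_2\le0$.*

*Proof* Theorem 1 gives the first upper bound. When $\gamma_2>0$, (2) with $\eta=\gamma_2/(6\epsilon)$ gives the second.

For the lower bound, let $m=M(d,\epsilon,\Delta)$. If $\epsilon_0$ is small enough, Lemma 4 gives $m\ge d/(16\gamma_1)\ge C_0d$, and hence $L\ge\frac12\ln(1/\gamma_1)$.

If $\Delta>dL/(14m)$, Theorem 3 gives $\gamma_1\ge cdL/m$. So $m\ge c(d/\gamma_1)\ln(1/\gamma_1)$.

Otherwise Theorem 4 gives $\gamma_2\ge c(d/m)\ln(e+\Delta m/d)$. Thus $\gamma_2>0$ and $m/d\ge c/\gamma_2$. Substituting this back gives

$$m\ge c\,\frac d{\gamma_2}\ln\left(e+\frac{c\Delta}{\gamma_2}\right).$$

Since $\epsilon/\gamma_2=1+3\Delta/(2\gamma_2)$, this is of the order of the second entry. □

For $\epsilon=\rho\Delta$ with $\rho$ fixed and $\Delta\to0$, Theorem 6 and Lemma 4 give three regimes.

| Ratio $\rho=\epsilon/\Delta$ | Source examples needed |
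|---|---|
| $\rho\le1$ | no finite number suffices |
| $1<\rho\le3/2$ | $\Theta\big((d/\epsilon)\ln(1/\epsilon)\big)$ |
| $\rho>3/2$ | $\Theta(d/\epsilon)$ |

## 7 Unlabeled data and target data

### 7.1 Unlabeled source data

In a single domain, unlabeled data cannot change the worst-case label complexity by more than a constant factor, as Lemma 4 with $\Delta=0$ shows. Below the threshold, they save a logarithmic factor.

**Theorem 7** *Let $d\ge4$ and $\Delta<\epsilon\le\min\{\frac32\Delta,\epsilon_0\}$. Suppose the learner has $m$ labeled and $m'$ unlabeled source examples. Expected target error $\epsilon$ is achievable on all $\Delta$-problems, for all classes of VC dimension at most $d$, if*

$$m\ge C\frac d{\gamma_1}\qquad\text{and}\qquad m+m'\ge C\frac d{\gamma_1}\ln\frac1{\gamma_1}.$$

*Both conditions are necessary with $c$ in place of $C$.*

*Proof* The first condition is necessary by Lemma 4. The second is necessary by Theorem 6, since revealing all labels can only help.

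For sufficiency, Theorem 1 applies if $m\ge m'$. Otherwise we use the standard device of relabeling. Theorem 2, with $\eta=1/2$ and the source as its own target, gives a predictor $g$ with $\mathbb E\,\epsilon_S(g)\le Cd/m$. Label the $m'$ unlabeled points independently according to $g$, and let $\hat h\in\mathcal H$ minimize the empirical error on them.

The number of these points in $E_{\hat h}$ is at most twice the number of wrong labels. Lemma 5 of the Appendix, with $\Gamma=\mathcal X$, and Jensen's inequality give

$$\mathbb E\,\epsilon_S(\hat h)\le6\,\mathbb E\,\epsilon_S(g)+\frac{3d}{m'}\ln\left(e+\frac{2em'}d\right)\le\gamma_1.$$

Now apply (1). □

### 7.2 Target data

The threshold survives unlimited unlabeled target data together with a modest number of target labels.

**Theorem 8** *Suppose the learner knows $\mathcal D_T$ and has $m_S$ labeled source examples and $m_T$ labeled target examples. Let $m=m_S+m_T\ge C_0d$ and $0<\Delta\le dL/(4m)$. There is a class of VC dimension $d$ on which every learner, for some $\Delta$-problem, has*

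$$\mathbb E\,\epsilon_T(g)\ge\tfrac32\Delta\left(1-\frac{3\Delta m_T}{2d}-\frac1L\right).$$

*Proof* Use $d$ blocks of the example in Section 1, with $\tau=\Delta/d$. A block has $K=\lfloor1/(2\Delta)\rfloor$ points, exactly one of them positive. Negative points have source mass $2\tau$, and all points have target mass $\frac32\tau$. A block contributes $0$ or $\pm\tau$ to the difference of disagreement probabilities. The distribution $\mathcal D_T$ does not depend on $h^*$, and the posterior is again uniform on the consistent hypotheses.

The positive point of a block appears in the target sample with probability at most $\frac32\tau m_T$. As in (4), the number of negative points missed by both samples has variance at most its mean. That mean is at least

$$(K-1)(1-2\tau)^m\ge\frac{e^L}L\,e^{-L/2-1}\ge L.$$

So this number is zero with probability at most $1/L$. Outside these two events, at least two candidates for the positive point remain, and every predictor loses at least $\frac32\tau$ in the block. □

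Let $\epsilon=\rho\Delta$ with $1<\rho<3/2$ fixed and $\Delta$ small. If $m_T$ is at most a sufficiently small multiple of $d/\Delta$, then order $(d/\Delta)\ln(1/\Delta)$ source examples are still needed. If $m_T\ge Cd/\Delta$, Theorem 2 applied to the target sample shows that none are. For this accuracy, the realizable transition therefore occurs at order $d/\Delta$ target labels. Optimizing the mixing weight in the general bound of Ben-David et al. (2010) places it at order $d/\Delta^2$.

## 8 Conclusion

For realizable adaptation, in the worst case over classes, the rate $d/m$ is compatible with every coefficient of $\Delta$ above $3/2$ and with none below it. Under that threshold, the logarithm of the classical VC bound is necessary for all learners. Unlabeled source examples can supply the additional data, but knowing the target marginal does not remove the need for them.

Two problems remain open. The first is to identify the threshold of an individual class. It is at most 1 for classes with an optimal proper learner and equals $3/2$ in the worst case, and we do not know whether intermediate values occur. The second is computational. Our learner runs empirical risk minimization $e^{O(d\ln(1/\eta))}$ times, and it would be useful to know whether polynomially many runs can approach the coefficient $3/2$.

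## Appendix: Proofs

**Proof of Theorem 1** Let $\hat h$ be consistent. Put $\ell=\lceil L\rceil$ and draw $\ell m$ further source points. A binomial variable reaches the floor of its mean with probability at least $1/2$. So if $\epsilon_S(\hat h)>t$, then with probability at least $1/2$ the set $E_{\hat h}$ contains at least $\lfloor\ell mt\rfloor$ of the new points, while it contains none of the old.

Permute all $(\ell+1)m$ points at random. A fixed set of $k$ of them avoids the first $m$ positions with probability at most $(\ell/(\ell+1))^k\le e^{-k/(\ell+1)}$. By Sauer's lemma,

$$\Pr[\epsilon_S(\hat h)>t]\le2e\left(\frac{e(\ell+1)m}d\right)^d\exp\left(-\frac{\ell mt}{\ell+1}\right).$$

Integrating the minimum of this bound and 1 gives

$$\mathbb E\,\epsilon_S(\hat h)\le\left(1+\frac1\ell\right)\frac{d(L+1+\ln(\ell+1))+3}m\le\frac dm(L+C\ln L).$$

Finally, $\epsilon_T(\hat h)\le\epsilon_S(\hat h)+\Delta$. □

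The proof of Lemma 2 uses the following symmetrization bound.

**Lemma 5** *Let $\mathcal E$ have VC dimension at most $d$. Draw $n$ independent points from $\mathcal D$, let $\#(A)$ be the number that fall in $A$, and put $\nu=n\mathcal D$. For a fixed $\Gamma\subseteq\mathcal X$, define*

$$W_\Gamma=\sup_{E\in\mathcal E}\left[\tfrac13\nu(E\cap\Gamma)-\#(E\cap\Gamma)\right].$$

*Then $\mathbb Ee^{W_\Gamma}\le(e+2e\nu(\Gamma)/d)^d$.*

*Proof* Let $\#'$ count the points of an independent second sample. By Jensen's inequality,

$$\mathbb Ee^{W_\Gamma}\le\mathbb E\sup_{E\in\mathcal E}\exp\left(\tfrac13\#'(E\cap\Gamma)-\#(E\cap\Gamma)\right).$$

Condition on the $2n$ points and swap corresponding points of the two samples independently with probability $1/2$. For fixed $E$, the expectation over the swaps is a product of factors equal to $1$, $e^{-2/3}$ or $(e^{1/3}+e^{-1})/2$. All of these are at most 1.

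The right side is therefore at most the expected number of traces of $\mathcal E$ on the $Z$ points that fall in $\Gamma$. With $w=2\nu(\Gamma)$, Sauer's lemma bounds this by

$$\sum_{i\le d}\mathbb E\binom Zi\le\sum_{i\le d}\frac{w^i}{i!}\le\left(1+\frac wd\right)^d\sum_{i\le d}\frac{d^i}{i!}\le\left(e+\frac{ew}d\right)^d.\qquad\square$$

**Proof of Lemma 2** Put $\nu=n\mathcal D$. Let $B$ be an event of probability $\pi>0$ determined by the first sample. Write $p(x)=\Pr[x\in E\mid B]$ and $\sigma=d+k+\ln(1/\pi)$. We first show that

$$\int p^{3/2}\,d\nu\le C\sigma. \tag{5}$$

For $0<t<1$, let $\Gamma=\{p>t\}$ and $v=\nu(\Gamma)/\sigma$. Jensen's inequality gives $\mathbb E[W_\Gamma\mid B]\le\ln(\mathbb Ee^{W_\Gamma}/\pi)$. By Lemma 5,

$$t\,\nu(\Gamma)\le\mathbb E[\nu(E\cap\Gamma)\mid B]\le3k+3\,\mathbb E[W_\Gamma\mid B]\le3\sigma+3d\ln\left(1+\frac{2\nu(\Gamma)}d\right).$$

The last term increases with $d$, and $d\le\sigma$. Hence

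$$tv\le3+3\ln(1+2v)\le C\max\{1,v\}^{1/5},$$

so $v\le Ct^{-5/4}$. Now (5) follows from $\int p^{3/2}d\nu=\frac32\int_0^1t^{1/2}\,\nu(p>t)\,dt$.

For $0\le j\le r$, define

$$p_j(x_1,\dots,x_j)=\Pr[x_1,\dots,x_j\in E],\qquad q_j=\frac32+\frac j{2r},\qquad\Phi_j=\int p_j^{q_j}\,d\nu^j,$$

with $p_0=\Phi_0=1$. Apply (5) with $B=\{x_1,\dots,x_j\in E\}$ to integrate out $x_{j+1}$, omitting tuples with $p_j=0$. Since $q_{j+1}\ge3/2$ and $\ln(1/p)\le2r\,p^{-1/(2r)}$,

$$\Phi_{j+1}\le C\int p_j^{q_{j+1}}\left(d+k+\ln\frac1{p_j}\right)d\nu^j\le C(d+k+2r)\,\Phi_j.$$

Thus $\int p_r^2\,d\nu^r\le(C(d+k+2r))^r$. The same holds for the function $p_r'$ defined from $E'$. By independence and the Cauchy–Schwarz inequality,

$$\mathbb E\big[\nu(E\cap E')^r\big]=\int p_r\,p_r'\,d\nu^r\le(C(d+k+2r))^r.$$

Markov's inequality completes the proof. □

**Proof of Theorem 4** If $\Delta\le d/(16m)$, Lemma 4 gives $R\ge\frac32\Delta+d/(32m)$, which suffices. Assume from now on that $\Delta>d/(16m)$.

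*The class.* Use $n=\lfloor d/4\rfloor\ge d/7$ blocks. Put $\tau=\Delta/n$ and $\kappa=m\tau$, so that $1/4\le\kappa\le L/2$. Define

$$G=16+\left\lceil\frac{32\kappa}{\ln(e+\kappa)}\right\rceil,\qquad J=G^2,\qquad K=\left\lfloor\frac1{\Delta G^3}\right\rfloor,\qquad u=\frac{3\tau}2\cdot\frac{1-1/J}{G-1}.$$

Then $G\le17+16L$ and $3\tau/(2G)\le u\le2\tau/G$.

A block has points $x_{ijk}$, $y_k$ and $z_{jk}$ for $i\le K$, $j\le J$ and $k\le G$. View the $z$-points as a grid with rows $j$ and columns $k$. Hypothesis $(i,j,k)$ labels positive the points $x_{ijk}$ and $y_k$, all of row $j$, and all of column $k$.

An $x$-point is positive for only one hypothesis, so it lies in no shattered set of size two or more. Regard the $y$-points as an extra row that is never chosen. A shattered subset of this enlarged grid lies in the union of one row and one column. It has at most two points in any row or column, since three such points cannot be labeled $(1,1,0)$. Hence a block has VC dimension at most 4.

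*The domains.* Let $h^*=(i^*,j^*,k^*)$. The source gives mass $\tau/2$ to each negative $x$-point and $2u$ to each negative $y$-point.

The target gives mass $u$ to every $y$-point. In each column $k\ne k^*$, it gives $u$ to $z_{j^*k}$ and $u/(J-1)$ to each other point. All other masses in the block are zero.

Over all blocks, the assigned masses are at most $1/2+4\Delta$ in the source and $6\Delta$ in the target. Both are below 1 for large $L$, since $\Delta\le Le^{-L}/14$.

*The divergence.* Consider the contribution of a block to $\mathcal D_T(h\ne h')-\mathcal D_S(h\ne h')$, where $h$ and $h'$ differ in that block.

Suppose first that $h'=h^*$. The $x$-points contribute $-\tau/2$ and the $y$-points contribute 0. In each column other than $k^*$, the hypothesis $h$ labels either one point or all points positive. In both cases it differs from $h^*$ there on mass at most $uJ/(J-1)$. So the $z$-points contribute between 0 and $(G-1)uJ/(J-1)=\frac32\tau$. The sum lies in $[-\tau/2,\tau]$.

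Now suppose that neither hypothesis is $h^*$, and let $k$ and $k'$ be their columns. The $x$-points contribute $-\tau$. The $y$-points contribute $-2u$ if $k,k',k^*$ are distinct, and 0 otherwise.

When $k,k',k^*$ are distinct, the $z$-points contribute at least $2u$. Indeed, columns $k$ and $k'$ each have mass $2u$. In each of them, one hypothesis labels everything positive, while the other labels only one point positive, of mass at most $u$.

In every case, disagreement on the grid is confined to two rows and two columns. So the $z$-points contribute at most $\frac32\tau+4u\le2\tau$. The sum lies in $[-\tau,\tau]$, and we have a $\Delta$-problem.

*The posterior.* Fix a block. Let $U$ be the set of $k$ for which $y_k$ is unseen, and let $V_{jk}$ be the number of $i$ for which $x_{ijk}$ is unseen. The posterior of $(j^*,k^*)$ is proportional to $V_{jk}$ on $\{1,\dots,J\}\times U$.

Put $\mu=K(1-\tau/2)^m$ and $\theta=G^{-2}$. By (4), each $V_{jk}$ has mean in $[\mu,\mu+1]$ and variance at most $\mu$. Also, for large $L$,

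$$\mu\ge Ke^{-\kappa}\ge Ke^{-L/2}\ge e^{L/3}.$$

By Chebyshev's inequality, the probability that any of the $G^3$ counts deviates from its mean by more than $\theta\mu/4$ is at most $16G^7/\mu\le\theta$. Outside this event, all counts lie in $[(1-\theta/4)\mu,\,(1+\theta/2)\mu]$. The posterior is then at least $1-\theta$ times the uniform distribution on $\{1,\dots,J\}\times U$.

The variable $|U|-1$ has mean

$$\mu'=(G-1)(1-2u)^m\ge(G-1)e^{-8\kappa/G}\ge(G-1)(e+\kappa)^{-1/4}\ge1$$

and variance at most $\mu'$. The second moment method gives $\Pr[|U|\ge2]\ge\mu'/(1+\mu')\ge1/2$.

*The loss.* The target loss in the block depends on $h^*$ only through $(j^*,k^*)$. Suppose this pair is uniform on $\{1,\dots,J\}\times U$.

Given $k^*$, each point in another column carries expected mass $u/J$ with either label. So every predictor loses $(G-1)u=\frac32\tau(1-\theta)$ on the grid. If $|U|\ge2$, it also loses at least $u/|U|$ on each $y_k$ with $k\in U$, for a further $u$.

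Combining these facts, the expected loss in the block is at least

$$(1-\theta)\Big[(1-\theta)(G-1)u+\big(\tfrac12-\theta\big)u\Big]\ge\frac{3\tau}2\left[(1-\theta)^3+\frac{(1-\theta)(\frac12-\theta)}G\right]\ge\frac{3\tau}2\left(1+\frac1{4G}\right),$$

where the last step uses $G\ge16$. Summing over blocks gives $R\ge\frac32\Delta+3\Delta/(8G)$. Since $\kappa\ge1/4$, we have $G\le C\kappa/\ln(e+\kappa)$. Therefore

$$\frac\Delta G\ge c\,\frac nm\ln(e+\kappa)\ge c\,\frac dm\ln\left(e+\frac{\Delta m}d\right).\qquad\square$$
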